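\RequirePackage{amsmath}
\documentclass{llncs}
\usepackage{amssymb}
\usepackage{adjustbox}

\newcommand{\mypara}[1]{\bigskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{$L_p$ Aggregation of Rankings: Conditional Factorial Lower Bounds and Faster Algorithms for Integer $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Given $n$ rankings of $m$ alternatives, $L_p$ aggregation selects a ranking that minimizes the sum of the $p$th powers of its swap distances to them, or the largest distance if $p=\infty$. Bulteau, Shahaf, Shapiro, and Talmon proved that this is NP-hard for $1<p<\infty$. We ask how far one can improve on trying all $m!$ rankings.
For every non-integer rational $p>1$ and for $p=\infty$, we show that no algorithm runs in time $2^{o(m\log m)}n^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$. For these $p$, even time $(m!)^{1-\delta}n^{O(1)}$ would give an exponential speedup for CNF satisfiability with polynomially many clauses of unbounded width.
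Integers behave differently: time $(m!)^{\omega/3+o(1)}n^{O(1)}$ suffices for $p=2$, and recently announced hyperclique algorithms yield randomized time $(m!)^{1-\delta_p}n^{O(1)}$ for each integer $p\ge3$. For integers $p\ge2$ we also show that the best exponent of $m!$ is at least that of $2^N$ for \textsc{Max-$p$-SAT} on $N$ variables.
None of our results assumes the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

A community that ranks its projects or its candidates has to decide how much weight to give to members who are far from the outcome. In the metric framework of Bulteau, Shahaf, Shapiro, and Talmon~\cite{bsst}, this decision is a single parameter $p$, and the outcome minimizes the sum of the $p$th powers of its distances to the votes. For rankings under the swap distance, $p=1$ is the Kemeny rule, $p=2$ is the Squared Kemeny rule, and $p=\infty$ is the egalitarian rule. Their main theorem on rankings says that $L_p$ aggregation is NP-hard for every $1<p<\infty$, as it is at both endpoints.

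NP-hardness does not tell these rules apart. Yet when there are many voters and a moderate number $m$ of alternatives, the Kemeny rule is manageable: dynamic programming finds a winner in about $2^m$ steps. For $p>1$, we know of no earlier worst-case bound that is polynomial in the number of voters and substantially below $m!$.
\emph{We show that, under a hypothesis on satisfiability or on hypercliques, the rational or infinite values of $p$ for which the exponent of $m!$ can be reduced are exactly the integers.}

The lower bounds are our main contribution. For non-integer rational $p>1$ and for $p=\infty$, we turn formulas on $N$ variables into elections with $m!\le 2^{(1+\eps)N}$, so that almost all the information in a ranking is used. The same reductions exclude time $2^{o(m\log m)}n^{O(1)}$ for these $p$, assuming only $\mathrm{FPT}\ne\mathrm{W}[1]$. The algorithms for integer $p$ come from a short reduction to hyperclique detection; for $p\ge3$ they rely on algorithms from recent preprints.

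The integers are special because of the derivatives of $y\mapsto y^p$. We show that if the $r$th derivative does not vanish, then an electorate can express a product of $r$ disjoint pairwise comparisons. Thus an integer $p$ gives access to polynomials of degree $p$, and any other finite $p$ gives access to all degrees.

\subsection{Related Work}

NP-hardness for $p=1$ is due to Bartholdi et al.~\cite{btt}, and the $2^m(nm)^{O(1)}$ algorithm appears in the work of Betzler et al.~\cite{betzler}. Biedl et al.~\cite{biedl} prove NP-hardness for $p=\infty$, and Lederer et al.~\cite{lpw} study the axiomatics and the computation of the case $p=2$. Recently, Peters~\cite{peters} and Madarasi~\cite{madarasi} proved that $p=1$ is NP-hard for three voters, and Madarasi did so also for $p=\infty$. Elections with a fixed number of voters can be solved in time $2^m m^{O(1)}$ (see Section~\ref{section:discussion}), so they cannot give bounds of the kind that we seek.

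Closest to our question is the work of Kim and Gon\c{c}alves~\cite{kg}. Assuming the Exponential Time Hypothesis (ETH), they exclude time $2^{o(m\log m)}$ for optimizing arbitrary ordering constraints of arity four. From them we borrow the idea of storing a value as the position of one element among reference elements. Abboud et al.~\cite{closest} reduce satisfiability tightly to \textsc{Closest String}, the Hamming analogue of $L_\infty$ aggregation. Expressing clauses through weighted sums of shifted $p$th powers is an idea from work on the closest vector problem~\cite{bgs,abgs}, where the even integers are the exceptional values. Our Theorem~\ref{theorem:polynomials} may also be viewed as a higher-degree relative of McGarvey's theorem~\cite{mcgarvey}. Our algorithm follows the split-and-list method of Williams~\cite{williams} and its hypergraph version~\cite{lvw}.

The choice of assumptions needs care. A refutation of ETH has been announced~\cite{eth}, as have algorithms that beat exhaustive search for cliques in hypergraphs of each fixed uniformity~\cite{fischer,alppw} (see also~\cite{cimy}). We therefore state our lower bounds as implications, starting from problems in which the clause width or the uniformity is unbounded. Molter~\cite{molter} studies which running-time bounds follow from $\mathrm{FPT}\ne\mathrm{W}[1]$. The passage from \textsc{Clique} to formulas with few variables, which we use for this purpose, is classical~\cite{chen}.

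\section{Formal Model}

\subsection{Rankings and Aggregation Methods}

A \emph{ranking} is a linear order over a set $A$ of $m$ alternatives. We put $x_{a,b}=1$ if $x$ ranks $a$ above $b$, and $x_{a,b}=-1$ otherwise. The \emph{swap distance} $d(x,v)$ counts the pairs that $x$ and $v$ order differently. We write $x|_{A'}$ for a restriction, $x\succ x'$ for a concatenation, and $\bar v$ for the reverse of $v$; thus $d(x,\bar v)=\binom m2-d(x,v)$. Logarithms are to base $2$.

Throughout, $p\ge1$ is fixed and is either rational or $\infty$. We do not count $\infty$ as an integer.

\begin{definition}
An \emph{election} is an explicit list $v_1,\dots,v_n$ of rankings. The \emph{cost} of a ranking $x$ is $\sum_i d(x,v_i)^p$ if $p<\infty$, and $\max_i d(x,v_i)$ if $p=\infty$. A \emph{solution} is a ranking whose cost exceeds the minimum by less than $1$, and \emph{$L_p$ aggregation} is the task of finding a solution.
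\end{definition}

If $p$ is an integer or $\infty$, the solutions are exactly the optimal rankings. For other $p$, the tolerance spares us exact comparisons of sums of radicals, so that enumeration takes time $m!\,(nm)^{O(1)}$. Our lower bounds apply all the more to finding an optimal ranking.

\subsection{Voters with Offsets}

It is convenient to let a voter $v$ carry an integer \emph{offset} $o\ge0$, meaning that $o+d(x,v)$ replaces $d(x,v)$ in the cost.

\begin{lemma}\label{lemma:offsets}
An election over $A$ with offsets at most $T$ can be turned, in time polynomial in its size and $T$, into an ordinary election with twice as many voters and at most $2\sqrt{2T}+4$ additional alternatives. The restriction to $A$ of any solution of the new election is a solution of the given one.
\end{lemma}

\begin{proof}
Add two sets $Z_1,Z_2$ of $\lceil\sqrt{2T}\rceil+1$ alternatives each, with fixed rankings $z_1,z_2$. For $o\le T$, let $z_i^o$ be a ranking of $Z_i$ at distance $o$ from $z_i$. Replace a voter $v$ with offset $o$ by the voters $v\succ z_1^o\succ z_2$ and $v\succ z_1\succ z_2^o$.

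The ranking $x\succ z_1\succ z_2$ is at distance $o+d(x,v)$ from both. For any ranking whose restriction to $A$ is $x$, the triangle inequality on $Z_1$ and on $Z_2$ shows that the two distances sum to at least $2(o+d(x,v))$. By convexity, the least cost of a ranking with restriction $x$ is thus twice the cost of $x$ if $p<\infty$. It equals the cost of $x$ if $p=\infty$.
\qed\end{proof}

\subsection{Grouped Formulas}

All our reductions start from formulas of the following kind. Clauses are nonempty, non-tautological, and not repeated.

\begin{definition}
A \emph{$(w,h)$-formula} is a CNF formula on $N=Bw$ variables, divided into $B$ groups of $w$ variables, in which every clause meets at most $h$ groups. For a constant $0<\eps<1/4$, it is \emph{$\eps$-local} if $w\ge\frac14\log N$ and $h\le\min\{\log^2N,\ \eps B/4\}$.
\end{definition}

We represent group $j$ of an $\eps$-local formula by a set $G_j$ of $t$ alternatives, called \emph{items}. The number $t$ and the total number $M$ of items are
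\begin{equation}\label{equation:t}
 t=\left\lceil\frac{w}{(1-2\eps)\log N}\right\rceil,\qquad M=Bt .
\end{equation}
Note that $w\le t\log N\le 6w$, so $N/\log N\le M\le 6N/\log N$. The number of clauses is at most $(B3^w)^h=2^{O(hw)}$.

Hidden constants may depend on $p$ and on parameters declared to be constants, but never on $w$, $h$, or $B$. The constants in $O(\eps)$ and $O(\sqrt\eps)$ are absolute. We always assume that $N$ and $m$ exceed a sufficiently large constant.

\subsection{Overview of our Results}

Sections~\ref{section:finite} and~\ref{section:max} turn grouped formulas into elections, for finite and infinite $p$ respectively. Section~\ref{section:noninteger} derives our main result, Theorem~\ref{theorem:main}, and Section~\ref{section:integer} treats the integers. Table~\ref{table:results} gives a summary. All reductions are deterministic, so they transfer both deterministic and bounded-error randomized algorithms.

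\begin{table}[t]
\centering
\caption{The dependence of $L_p$ aggregation on $m$, omitting factors polynomial in $n$ and $m$. The bounds for \textsc{Max-SAT} use polynomially many voters, the bound for CNF satisfiability uses quasi-polynomially many, and the other bounds use exponentially many.}
\label{table:results}
\adjustbox{max width=\textwidth}{
\begin{tabular}{c | c | c | c}
$p$ & Algorithm & Exponent at least that of & Time $2^{o(m\log m)}$\\ \hline\hline
$1$ & $2^m$ (known) & -- & possible\\ \hline
$2$ & $(m!)^{\omega/3+o(1)}$ & \textsc{Max-2-SAT} & open\\ \hline
integer, $p\ge3$ & $(m!)^{1-\delta_p}$, randomized, using \cite{fischer} & \textsc{Max-$p$-SAT} & open\\ \hline
other rationals, $\infty$ & $m!$ (enumeration) & CNF satisfiability, hypercliques & implies $\mathrm{FPT}=\mathrm{W}[1]$
\end{tabular}}
\end{table}

\section{Sums of Powers of Distances}\label{section:finite}

In this section $1<p<\infty$. We first show that elections can imitate polynomials in the pairwise comparisons, and then write a formula as such a polynomial.

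\mypara{Formal model}
The set $A$ is partitioned into \emph{blocks} $A_1,\dots,A_\nu$. Let $\calX$ be the set of rankings that list $A_1$ first, then $A_2$, and so on. A \emph{matching monomial} of degree $r\ge1$ is a function
$$\chi(x)=x_{a_1,b_1}\cdots x_{a_r,b_r},$$
where the $2r$ alternatives are distinct and each $a_i$ is in the same block as $b_i$.

\smallskip
An electorate that is uniform over $\calX$ is indifferent among the members of $\calX$. We shall perturb it, but first we need a smaller substitute. The construction follows Koller and Megiddo~\cite{km}.

\begin{lemma}\label{lemma:design}
For every $s\ge1$, one can compute in time $m^{O(s)}$ a distribution $\mu$ on at most $m^{2s}$ members of $\calX$ under which the positions of any $s$ or fewer alternatives have the same joint law as under the uniform distribution on $\calX$.
\end{lemma}

\begin{proof}
Add the alternatives one at a time. Given such a distribution for those added so far, insert the next one at an independent, uniformly random place within its block. This operation maps the uniform distribution to the uniform distribution. The new position of an alternative depends only on its old position and on the place of insertion, so the required property is preserved. The support grows by a factor of at most $m$.

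The property is a system of at most $m^{2s}$ linear equations in the probabilities, one for each sequence of $s$ pairs (alternative, position). The coefficients are $0$ or $1$, and the right-hand sides are explicit rationals. After each insertion, we use linear programming to pass to a basic nonnegative solution on the current support. It has at most $m^{2s}$ nonzero entries, each with $m^{O(s)}$ bits.
\qed\end{proof}

\begin{theorem}\label{theorem:polynomials}
Let $1<p<\infty$ be rational, and let $c\ge1$ and $0<\eta<1$ be constants. Suppose that each block has at most $m^{1-\eta}$ alternatives. Let $1\le R\le m$, with $R\le p$ if $p$ is an integer. Let $F=\sum_\chi c_\chi\chi$ be an integer combination of matching monomials of degree at most $R$, with $\sum_\chi|c_\chi|\le m^{cR}$.

Then one can construct in time $m^{O(R)}$ an election with $m+o(m)$ alternatives such that the restriction to $A$ of every solution minimizes $F$. The hidden constants do not depend on $R$.
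\end{theorem}

\begin{proof}
Put $K=\lceil4(c+6)R/\eta\rceil$. Since $K=O(m)$, there is a multiple $D$ of $K$ with $m^{2-\eta/2}\le D\le2m^{2-\eta/2}$. For $0\le j\le K$, let $\beta_j=1+j/K$. Our voters will be members of $\calX$ with the integer offsets $D\beta_j$. For $x,v\in\calX$, write
$$y=y(x,v)=d(x,v)/D .$$
Only pairs inside blocks contribute to $d(x,v)$, so $0\le y\le m^{-\eta/2}$. A voter $v$ with offset $D\beta_j$ adds $D^p(\beta_j+y)^p$ to the cost of $x$.

\smallskip\noindent\emph{Step 1: isolating a power of $y$.}
Let $T_j(y)=\sum_{l=0}^K\binom pl\beta_j^{p-l}y^l$. The numbers $|\binom pl|$ are bounded in terms of $p$, and $1\le\beta_j\le2$. Hence
\begin{equation}\label{equation:taylor}
 (\beta_j+y)^p=T_j(y)+O(m^{-\eta K/2}).
\end{equation}
Put $z_j=1/\beta_j$, and let $\ell_{r,j}$ be the coefficient of $z^r$ in $\prod_{i\ne j}(z-z_i)/(z_j-z_i)$. Lagrange interpolation of $z^l$ shows that, for $0\le l\le K$, the sum $\sum_j\ell_{r,j}z_j^l$ is $1$ if $l=r$ and $0$ otherwise. For $1\le r\le R$ we have $\binom pr\ne0$; this is the only place where we need $R\le p$ for integer $p$. So we may define $\lambda_{r,j}=\ell_{r,j}\beta_j^{-p}/\binom pr$, and then
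\begin{equation}\label{equation:isolate}
 \sum_{j=0}^K\lambda_{r,j}T_j(y)=y^r .
\end{equation}

We bound these numbers. As $|z_i-z_j|\ge|i-j|/(4K)$,
$$\prod_{i\ne j}|z_j-z_i|\ \ge\ \frac{j!\,(K-j)!}{(4K)^K}\ \ge\ \frac{K!}{(8K)^K}\ \ge\ (8e)^{-K}.$$
The coefficients of $\prod_{i\ne j}(z-z_i)$ have absolute value at most $2^K$, so $|\ell_{r,j}|\le44^K$. In the product $r!\binom pr=\prod_{i<r}(p-i)$, at most two factors have absolute value below $1$, and these are nonzero constants. Thus $|\lambda_{r,j}|=O(r!\,44^K)$.

\smallskip\noindent\emph{Step 2: isolating a monomial.}
Let $\chi=x_{a_1,b_1}\cdots x_{a_r,b_r}$. Reserve for each pair $\{a_i,b_i\}$ two consecutive positions of its block, with no position reserved twice. Let $\calX_\chi\subseteq\calX$ consist of the rankings in which every pair occupies its reserved positions, in either order. Then $\theta_\chi=|\calX_\chi|/|\calX|\ge m^{-2r}$.

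Swapping within the pairs partitions $\calX_\chi$ into sets of size $2^r$. Fix $x\in\calX$. On each such set, the signs $\xi_i=x_{a_i,b_i}v_{a_i,b_i}$ range over $\{-1,1\}^r$, and
$$d(x,v)=\text{const}-\tfrac12\textstyle\sum_i\xi_i,\qquad \chi(v)=\chi(x)\prod_i\xi_i .$$
In the expansion of $d(x,v)^r$, only the terms that contain every $\xi_i$ once correlate with $\prod_i\xi_i$. So $\chi(v)d(x,v)^r$ has average $r!\,(-1/2)^r\chi(x)$ on the set. Define $g_\chi(v)=(-2D)^r\chi(v)/(r!\,\theta_\chi)$ on $\calX_\chi$, and $g_\chi(v)=0$ elsewhere. For $v$ uniform on $\calX$, and since $2D\le m^2$, we get
\begin{equation}\label{equation:monomial}
 \E[g_\chi(v)\,y^r]=\chi(x),\qquad |g_\chi|\le m^{4r}/r!\,.
\end{equation}

\smallskip\noindent\emph{Step 3: making the weights nonnegative.}
Put
$$H_j(v)=\sum_\chi c_\chi\,\lambda_{\deg\chi,\,j}\,g_\chi(v),\qquad \Lambda=44^Km^{(c+5)R}.$$
The bounds above give $|H_j|=O(44^Km^{(c+4)R})$, so $0\le\Lambda+H_j\le2\Lambda$. Take $\mu$ from Lemma~\ref{lemma:design} with $s=2K$, and for $x\in\calX$ let
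$$\Psi(x)=\sum_{j=0}^K\E_{v\sim\mu}\big[(\Lambda+H_j(v))(\beta_j+y)^p\big].$$
By~\eqref{equation:taylor}, replacing $(\beta_j+y)^p$ with $T_j(y)$ changes $\Psi(x)$ by $O((K+1)\Lambda m^{-\eta K/2})$. This is $O(1/m)$, because $(K+1)44^K\le88^K\le m^{\eta K/4}$ and $m^{(c+5)R}\le m^{\eta K/4-1}$. Now~\eqref{equation:isolate} gives
$$\Psi(x)=\Lambda\sum_j\E_\mu[T_j(y)]+\sum_\chi c_\chi\,\E_\mu\big[g_\chi(v)\,y^{\deg\chi}\big]+O(1/m).$$
Each expression under an expectation is a sum of functions of the positions in $v$ of at most $\max\{2K,4R\}=2K$ alternatives. Hence we may replace $\mu$ by the uniform distribution. The first sum then does not depend on $x$, as one sees by renaming alternatives inside the blocks. By~\eqref{equation:monomial},
\begin{equation}\label{equation:psi}
 \Psi(x)=\text{const}+F(x)+O(1/m)\qquad\text{for all }x\in\calX .
\end{equation}

\smallskip\noindent\emph{Step 4: the election.}
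Let $\Gamma=(K+1)m^{4K+1}$. For each $j$ and each $v$ in the support of $\mu$, compute a nonnegative integer within $1$ of $\Gamma\mu(v)(\Lambda+H_j(v))$, and create that many voters $v$ with offset $D\beta_j$. This takes time $m^{O(K)}=m^{O(R)}$. There are at most $\Gamma/m$ pairs $(j,v)$, and $(\beta_j+y)^p\le3^p$. So the cost of $x\in\calX$ is $\Gamma D^p(\Psi(x)+O(1/m))$.

Take any solution, and sort it by blocks while keeping the order inside each block. This does not change $F$ and increases no distance to a voter, so we obtain a solution in $\calX$. By~\eqref{equation:psi}, its value of $F$ is within $O(1/m)$ of the minimum. As $F$ is integer-valued, it is the minimum. Finally, Lemma~\ref{lemma:offsets} removes the offsets with $O(\sqrt D)=o(m)$ additional alternatives.
\qed\end{proof}

Next we apply the theorem to grouped formulas.

\begin{proposition}\label{proposition:finite}
Let $1<p<\infty$ be rational, and let $\Phi$ be an $\eps$-local $(w,h)$-formula, with $t$ and $M$ as in~\eqref{equation:t}. If $p$ is an integer, assume that $ht\le p$. In time $2^{O(hw)}$ one can construct an election with at most $(1+3\eps)M$ alternatives, from any solution of which one can read off an assignment that falsifies the fewest clauses of $\Phi$.
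\end{proposition}

\begin{proof}
Let $\nu=\lceil M^\eps\rceil$ and $q=\lfloor\eps M/(h\nu)\rfloor$. Then $q=N^{1-\eps-o(1)}$, so $(q/2)^t\ge N^{(1-2\eps)t}\ge2^w$. Deal the items cyclically to $\nu$ blocks, one group after another. Since $h\le\eps B/4$, we have $t/\nu\le(q+1)/4$. Hence a block receives at most $\lceil t/\nu\rceil\le q/2$ items of any group.

Give each block $q$ \emph{slots}. A slot $s$ consists of $2h$ new alternatives of that block, called \emph{dividers}, whose intended order is
$$e_{s,h}\succ\dots\succ e_{s,1}\succ e'_{s,1}\succ\dots\succ e'_{s,h}.$$
The slots of a block are intended to follow one another in a fixed order. We now have $m\le(1+2\eps)M$ alternatives, and each block has size at most $2M^{1-\eps}\le m^{1-\eps/2}$.

There are at least $(q/2)^t\ge2^w$ injective maps that send each item of $G_j$ to a slot of its block. Choose a different such map $s_{j,\alpha}$ for each assignment $\alpha$ to group $j$. For $1\le l\le h$, and abbreviating $s=s_{j,\alpha}$, define
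$$I^l_{j,\alpha}(x)=\prod_{i\in G_j}\frac{x_{e_{s(i),l},\,i}-x_{e'_{s(i),l},\,i}}2\ \in\{-1,0,1\}.$$
If the dividers of each block are in the intended order, this is the indicator that every $i\in G_j$ lies between $e_{s(i),l}$ and $e'_{s(i),l}$.

Consider a clause that meets the groups $j_1,\dots,j_b$, where $b\le h$. Let $Y_l$ be the set of assignments to group $j_l$ that falsify all its literals from that group. Associate with the clause the polynomial $\prod_{l=1}^b\sum_{\alpha\in Y_l}I^l_{j_l,\alpha}$, and let $F_0$ be the sum of these polynomials over all $S$ clauses. Its monomials are matching monomials, since different groups of a clause use different levels $l$ and each $s_{j,\alpha}$ is injective.

Let $F_1=\sum_j(1-\sum_\alpha I^1_{j,\alpha})$. Let $F_2$ count the pairs of dividers in a common block that are not in the intended order; it has degree one. Put
$$F=F_0+(S+1)F_1+WF_2,$$
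where the integer $W=2^{O(hw)}$ exceeds $S+|F_0|+(S+1)|F_1|$ on every ranking.

If $F_2>0$, then $F>S$. If $F_2=0$, then $F_0\ge0$ and each term of $F_1$ is $0$ or $1$, so $F>S$ unless $F_1=0$. If $F_1=F_2=0$, then the ranking encodes exactly one assignment to each group, and every item lies between the two innermost dividers of a slot. In this case $I^l_{j,\alpha}=I^1_{j,\alpha}$ for all $l$, and $F\le S$ is the number of falsified clauses. Every assignment is encoded by such a ranking. Thus the minimizers of $F$ encode optimal assignments.

Put $R=ht\le m$, and note that $R\log m=\Theta(hw)$. Apart from its constant term, $2^RF$ is an integer combination of matching monomials of degree at most $R$. The absolute values of its coefficients sum to $2^{O(hw)}=m^{O(R)}$. Apply Theorem~\ref{theorem:polynomials} with $\eta=\eps/2$.
\qed\end{proof}

\section{The Maximum Distance}\label{section:max}

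For $p=\infty$ there is no averaging, so unwanted terms cannot cancel between voters. Instead, we guess three numbers per group, and we choose the voters so that these numbers determine all the unwanted terms.

\begin{proposition}\label{proposition:max}
Let $\Phi$ be an $\eps$-local $(w,h)$-formula with $w\ge\log^2N$, and let $M$ be as in~\eqref{equation:t}. One can decide whether $\Phi$ is satisfiable by solving $2^{O(N/\log N)}$ instances of $L_\infty$ aggregation. Each has at most $(1+O(\sqrt\eps))M$ alternatives and is constructed in time $2^{O(hw)}$.
\end{proposition}

\begin{proof}
Let $q=\lfloor\eps M/h\rfloor=N^{1-o(1)}$. Add to the items a set $E$ of dividers $e_{s,l}$, for $s\in[q]$ and $l\in[h]$, whose intended order is lexicographic in $(s,l)$. Put $E_l=\{e_{s,l}:s\in[q]\}$. There are $m\le(1+\eps)M$ alternatives. A ranking is \emph{tidy} if the dividers are in the intended order and, for every $s$, no item lies between $e_{s,1}$ and $e_{s,h}$.

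A \emph{pattern} for group $j$ is a ranking of $G_j\cup[q]$ that lists $1,\dots,q$ in this order. There are $(q+1)\cdots(q+t)$ patterns, which is at least $2^w$ and at most $m^t=2^{O(w)}$. Fix a map from the patterns onto the assignments to the group. For a pattern $\tau$, let $\tau^l$ be the ranking of $G_j\cup E_l$ obtained by writing $e_{s,l}$ for $s$. A tidy ranking $x$ has a pattern $\tau_j(x)$ with $x|_{G_j\cup E_l}=\tau_j(x)^l$ for all $l$. Thus every tidy ranking encodes an assignment, and every assignment is encoded by some tidy ranking.

\smallskip\noindent\emph{Step 1: the base ranking.}
Fix a ranking $G_1\succ\dots\succ G_B$ of the items. For $0\le j\le B$, let $\pi_j$ arise from it by reversing the initial segment formed by the first $j$ groups. Then $\pi_B=\bar\pi_0$ and $d(\pi_{j-1},\pi_j)\le tm$. So for every $x$ there is a $j$ such that the distance from $\pi_j$ to the restriction of $x$ to the items is within $tm$ of $\frac12\binom M2$. For this $j$, the ranking $u=E\succ\pi_j$, with $E$ in the intended order, satisfies
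\begin{equation}\label{equation:half}
 \big|d(x,u)-\tfrac12\tbinom m2\big|\le(t+hq)m\le2\eps m^2 .
\end{equation}
We try all $B+1$ choices of $u$. Given $u$, renumber the groups in the order in which they appear in it.

\smallskip\noindent\emph{Step 2: the guesses.}
Partition the pairs of alternatives into the following \emph{classes}:
\begin{itemize}
\item the class $P_0$ of all pairs of dividers;
\item for each $j$, the class $P_j$ of pairs inside $G_j$;
\item for each $j$, the class $P'_j$ of pairs between $G_j$ and $G_1\cup\dots\cup G_{j-1}$;
\item for each $j$ and $l$, the class $P_{j,l}$ of pairs between $G_j$ and $E_l$.
\end{itemize}
For each class $P$ we guess the number $\sigma(P)$ of its pairs on which the sought ranking disagrees with $u$. We consider only guesses in which $\sigma(P_0)=0$ and $\sigma(P_{j,l})$ does not depend on $l$. Together with the choice of $u$, there are at most $(B+1)m^{6B}=2^{O(N/\log N)}$ guesses, since $B\le N/\log^2N$.

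Every tidy ranking \emph{fits} such a guess, that is, it has the guessed numbers of disagreements. Conversely, a ranking that fits a guess is tidy. Indeed, its dividers are in order, so an item above $e_{s,1}$ is also above $e_{s,h}$, and $\sigma(P_{j,1})=\sigma(P_{j,h})$ forces the reverse implication.

A ranking $v$ \emph{keeps} a class if it agrees with $u$ on all its pairs, and \emph{flips} it if it agrees on none. The \emph{predicted contribution} of a class $P\ne P_0$ is $\sigma(P)$ if $v$ keeps it, and $|P|-\sigma(P)$ if $v$ flips it. That of $P_0$ is $d(u|_E,v|_E)$. If $x$ fits the guess, these are the true contributions of the classes to $d(x,v)$.

\smallskip\noindent\emph{Step 3: enforcing a guess.}
Below, sets are listed in the order of $u$, and ``rest'' denotes the remaining alternatives. For all $j$ and $l$, the following rankings are \emph{probes}:
\begin{itemize}
\item $u$ itself, $u$ with $E$ reversed, and $u$ with $G_j$ reversed;
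\item $E\succ G_j\succ\text{rest}$;
\item $E_l\succ G_j\succ\text{rest}$ and $G_j\succ E_l\succ\text{rest}$.
\end{itemize}
A probe keeps or flips every class other than $P_0$. For each probe $v$, we require that $d(x,v)$ equal the sum of the predicted contributions.

A ranking that fits the guess meets these requirements. Conversely, for each class $P$ there are two probes, one keeping $P$ and one flipping it, that agree on all other pairs. The difference of their distances to $x$ is $|P|$ minus twice the number of disagreements of $x$ with $u$ on $P$. The requirements make this difference $|P|-2\sigma(P)$. So they hold exactly when $x$ fits the guess.

\smallskip\noindent\emph{Step 4: enforcing the clauses.}
Consider a clause that meets the groups $j_1>j_2>\dots>j_b$. For each tuple $\rho_1,\dots,\rho_b$ of patterns for these groups whose assignments falsify the clause, form
$$v=\rho_1^1\succ\rho_2^2\succ\dots\succ\rho_b^b\succ\text{rest}.$$
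This ranking keeps $P_j$, $P'_j$, and all $P_{j,l}$ whenever $j\notin\{j_1,\dots,j_b\}$. It flips each $P'_{j_l}$, because the indices decrease. It keeps $P_{j_l,l'}$ for $l'<l$ and flips it for $l'>l$. Let $\kappa$ be the total predicted contribution of these classes and of $P_0$. Only the classes $P_{j_l}$ and $P_{j_l,l}$ remain, so every $x$ that fits the guess satisfies
$$d(x,v)=\kappa+\sum_{l=1}^b d\big(\tau_{j_l}(x),\rho_l\big).$$
We require $d(x,v)\ge\kappa+1$, which excludes exactly this tuple of patterns.

There are $2^{O(hw)}$ requirements in all. A ranking meets them if and only if it fits the guess and encodes a satisfying assignment.

\smallskip\noindent\emph{Step 5: the election.}
Suppose that a tidy ranking $x$ encodes a satisfying assignment, that $u$ satisfies~\eqref{equation:half}, and that $x$ fits the guess. Every ranking $v$ used above differs from $u$ only on pairs that contain a divider or an item from one of at most $h$ groups. Thus $d(u,v)\le(hq+ht)m\le2\eps m^2$. The threshold in the requirement for $v$ is within $htm\le\eps m^2$ of $d(x,v)$. Hence all thresholds are within $5\eps m^2$ of $\frac12\binom m2$, and we may discard every guess for which this fails.

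Write each equality as two inequalities, and replace each $d(x,v)\ge a$ by $d(x,\bar v)\le\binom m2-a$. The requirements become $d(x,v_i)\le a_i$, with all $a_i$ still within $5\eps m^2$ of $\frac12\binom m2$. Let $a^*=\max_ia_i$, and create the voter $v_i$ with offset $a^*-a_i\le10\eps m^2$. A ranking meets all requirements exactly when its cost is at most $a^*$. So $\Phi$ is satisfiable if and only if the minimum cost is at most $a^*$ for some remaining guess. Lemma~\ref{lemma:offsets} removes the offsets with $O(\sqrt\eps)\,m$ additional alternatives.
\qed\end{proof}

\section{Non-Integer Exponents}\label{section:noninteger}

We now combine the two constructions. A \emph{$k$-clique} in an $h$-uniform hypergraph with vertex set $U$ is a set of $k$ vertices all of whose $h$-subsets are edges.

\begin{theorem}\label{theorem:main}
Let $p>1$ be a non-integer rational, or let $p=\infty$.
\begin{enumerate}
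\item If $L_p$ aggregation can be solved deterministically in time $2^{o(m\log m)}n^{O(1)}$, then $\mathrm{FPT}=\mathrm{W}[1]$.
\item If it can be solved in time $(m!)^\gamma n^{O(1)}$, then for every $\gamma'>\gamma$:
\begin{enumerate}
\item for every constant $a$, satisfiability of CNF formulas with $N$ variables and at most $N^a$ clauses, of any width, can be decided in time $O(2^{\gamma'N})$;
\item for every $h\ge2$ and every sufficiently large $k$, a $k$-clique in an $h$-uniform hypergraph can be detected in time $O(|U|^{\gamma'k})$.
\end{enumerate}
For (a), it suffices that the algorithm handles elections with $n\le2^{O(\log^5m)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider an $\eps$-local $(w,h)$-formula with $w\ge\log^2N$. By~\eqref{equation:t}, $M\log N\le(1+O(\eps))N$. Proposition~\ref{proposition:finite} or~\ref{proposition:max} therefore reduces its satisfiability to $2^{O(N/\log N)}$ elections with
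\begin{equation}\label{equation:size}
 \log m!\le m\log m\le(1+O(\sqrt\eps))N,\qquad n\le2^{O(hw)}.
\end{equation}
For Item~2, fix $\gamma<\gamma''<\gamma'$. If $\eps$ is small enough, such formulas can be decided in time
\begin{equation}\label{equation:time}
 2^{\gamma''N+Chw},
\end{equation}
where $C$ depends only on $p$, $\eps$, and the assumed algorithm.

For Item~2(a) we use the width reduction of Schuler~\cite{schuler}. Let $h=\lfloor\log^2N\rfloor$. While some clause has more than $h$ literals, pick $h$ of them and branch: either shorten the clause to these literals, or set them all to false and simplify. The formula is satisfiable if and only if one of the branches is. A path in the branching tree has at most $N^a$ steps of the first kind and at most $N/h$ of the second. It is determined by the places of the latter, so there are at most $(N^a+N+1)^{N/h}=2^{o(N)}$ leaves.

At each leaf without an empty clause, divide the variables into groups of size $w=\lceil\log^3N\rceil$, adding fewer than $w$ unused variables. This gives an $\eps$-local $(w,h)$-formula with $hw=O(\log^5N)$. The running time follows from~\eqref{equation:time}. The bound on $n$ follows from~\eqref{equation:size} and $m\ge N/\log N$.

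For Item~2(b), add isolated vertices so that $|U|=2^w$. Take $B=k$ groups of $w$ variables, each group naming a vertex. For every $h$ groups, and every $h$-tuple of vertices that does not form an edge (in particular, every tuple with a repetition), add the clause forbidding this tuple on these groups. The resulting $(w,h)$-formula has $N=kw$ variables, and it is satisfiable exactly when there is a $k$-clique. If $k\ge4h/\eps$ and $w$ is large in terms of $k$, it is $\eps$-local and $w\ge\log^2N$. The time~\eqref{equation:time} is then $|U|^{\gamma''k+Ch}$, which is at most $|U|^{\gamma'k}$ for large $k$.

For Item~1, use the same formula with $h=2$, $\eps=1/5$, and $k\ge40$. If $k<40$, or if $w$ is bounded in terms of $k$, use exhaustive search. Otherwise, \eqref{equation:size} shows that \textsc{Clique} is solved in time $2^{o(kw)}\,2^{O(w)}$, where the hidden constant does not depend on $k$. Since $2^{o(kw)}\le f(k)2^w$ for some function $f$, this is $f(k)|U|^{O(1)}$. As \textsc{Clique} is W[1]-complete, the claim follows.\footnote{As usual, $f$ is computable when the $o(\cdot)$ in the assumption is effective. Otherwise, FPT is understood with arbitrary $f$.}
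\qed\end{proof}

\section{Integer Exponents}\label{section:integer}

For integer $p$, the cost is a polynomial of degree $p$ in the pairwise comparisons. This allows a reduction in the opposite direction.

\begin{proposition}\label{proposition:algorithm}
Let $k>p\ge2$ be integers, and let $\gamma\ge p/k$. If $k$-cliques in $p$-uniform hypergraphs can be detected in time $O(|U|^{\gamma k})$, then $L_p$ aggregation can be solved in time $(m!)^{\gamma+o(1)}n^{O(1)}$.
\end{proposition}

\begin{proof}
Try all of the at most $k^m=(m!)^{o(1)}$ ordered partitions of $A$ into sets $A_1,\dots,A_k$ of size at most $\lceil m/k\rceil$. Let $x=x_1\succ\dots\succ x_k$, where $x_j$ ranks $A_j$. Then $d(x,v)=c_v+\sum_jd(x_j,v|_{A_j})$, where $c_v$ depends only on $v$ and the partition. Each term in the expansion of the $p$th power involves at most $p$ of the $x_j$. So the cost of $x$ is $\sum_Jf_J((x_j)_{j\in J})$, where $J$ ranges over the $p$-subsets of $[k]$, and each $f_J$ is efficiently computable with values in $\{0,\dots,nm^{2p}\}$.

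For each of the $(nm)^{O(1)}$ vectors $(z_J)_J$ of such values, form a hypergraph. Its vertices are the rankings of the sets $A_j$, and its edges are the sets $\{x_j:j\in J\}$ on which $f_J$ equals $z_J$. A $k$-clique has one vertex for each $A_j$, so the $k$-cliques are the rankings that attain all the values $z_J$. We have $|U|^k\le k^k(m+k)!=m^{O(1)}m!$, and building the hypergraph takes time $|U|^p(nm)^{O(1)}$.

Choose the partition and the vector with the least $\sum_Jz_J$ for which a clique exists. Halving the parts repeatedly finds the clique with $O(\log|U|)$ further detections. If detection is randomized, repeat each call $O(m+\log n)$ times and take the majority.
\qed\end{proof}

Triangles can be detected in time $|U|^{\omega+o(1)}$, where $\omega<2.372$ is the matrix multiplication exponent~\cite{omega}; the bound $\omega\le9/4$ has been announced~\cite{ninefourths}. For $p\ge3$ we use the following result from a recent preprint of Fischer~\cite{fischer} (see also~\cite{alppw,cimy}): for every $h\ge3$ there are $k>h$ and $\delta>0$ such that $k$-cliques in $h$-uniform hypergraphs can be detected in time $O(|U|^{k-\delta})$. We allow this algorithm to be randomized, and we may take $\delta\le1$.

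\begin{corollary}\label{corollary:algorithm}
$L_2$ aggregation can be solved in time $(m!)^{\omega/3+o(1)}n^{O(1)}$. By the result just quoted, for every integer $p\ge3$ there is a $\delta_p>0$ such that $L_p$ aggregation can be solved in randomized time $(m!)^{1-\delta_p}n^{O(1)}$.
\end{corollary}

Next we give a lower bound that covers the integers as well. In \textsc{Max-$h$-SAT} we are given any set of distinct clauses with at most $h$ literals each, and we seek an assignment that satisfies as many as possible.

\begin{theorem}\label{theorem:maxsat}
Let $1<p<\infty$ be rational, and let $h\ge2$ be a fixed integer, with $h\le p$ if $p$ is an integer. For every $\delta>0$, \textsc{Max-$h$-SAT} on $N$ variables reduces in polynomial time to one instance of $L_p$ aggregation with $m!\le2^{(1+\delta)N}$. Hence time $(m!)^\gamma n^{O(1)}$ for $L_p$ aggregation gives time $O(2^{\gamma'N})$ for \textsc{Max-$h$-SAT}, for every $\gamma'>\gamma$.
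\end{theorem}

\begin{proof}
For a small $\eps$, divide the variables into groups of size $w=\lfloor(1-2\eps)\log N\rfloor$, adding fewer than $w$ unused variables. This gives an $\eps$-local $(w,h)$-formula with $t=1$. Proposition~\ref{proposition:finite} applies, takes time $2^{O(hw)}=N^{O(1)}$, and yields $\log m!\le(1+3\eps)B\log N\le(1+O(\eps))N$.
\qed\end{proof}

In particular, an exponent below $\omega/3$ for the Squared Kemeny rule would improve the $2^{(\omega/3+o(1))N}$ bound of Williams~\cite{williams} for \textsc{Max-2-SAT} on dense instances.

To state the resulting classification, consider two hypotheses on bounded-error randomized algorithms.
\begin{description}
\item[(H1)] For every $\gamma<1$ there is an $a$ such that satisfiability of CNF formulas with $N$ variables and at most $N^a$ clauses cannot be decided in time $O(2^{\gamma N})$.
\item[(H2)] For every $\gamma<1$ there is an $h$ such that, for infinitely many $k$, $k$-cliques in $h$-uniform hypergraphs cannot be detected in time $O(|U|^{\gamma k})$.
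\end{description}
Hypothesis (H1) concerns clauses of unbounded width, and (H2) permits savings that vanish as $h$ grows. To our knowledge, neither has been refuted.

\begin{corollary}
Assume (H1) or (H2), and let $p\ge1$ be rational or $\infty$. Then $L_p$ aggregation has a randomized algorithm with running time $(m!)^{1-\delta}n^{O(1)}$ for some $\delta>0$ if and only if $p$ is an integer. (The algorithms for $p\ge3$ rely on~\cite{fischer}.)
\end{corollary}

\begin{proof}
For integers, use the $2^m(nm)^{O(1)}$ algorithm for $p=1$ and Corollary~\ref{corollary:algorithm}. For any other $p$, such an algorithm would refute both hypotheses, by Theorem~\ref{theorem:main}.
\qed\end{proof}

\section{Discussion}\label{section:discussion}

All $L_p$ rules for rankings are NP-hard, but under the stated assumptions their dependence on the number of alternatives varies with $p$. We close with two directions that our results leave open.

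\subsection{Fewer Voters}

Many voters are necessary for our lower bounds. Build a ranking from the top, and store, for each set of alternatives already placed, all attainable vectors of partial distances to the voters. This dynamic program takes time $2^mm^{2n+O(1)}$, which is $2^{o(m\log m)}$ for $n=o(m)$. Theorem~\ref{theorem:maxsat} uses polynomially many voters, and Item~2(a) of Theorem~\ref{theorem:main} uses quasi-polynomially many. We do not know whether polynomially many suffice for the latter.

\subsection{Integer Exponents and W[1]}

For integers $p\ge2$, we have not excluded time $2^{o(m\log m)}n^{O(1)}$ under $\mathrm{FPT}\ne\mathrm{W}[1]$ alone. Our reduction from \textsc{Clique} stores an exponentially large graph in the cost function, whereas for integer $p$ this function is described by $m^{O(p)}$ coefficients. By Theorem~\ref{theorem:maxsat}, such an algorithm would solve all instances of \textsc{Max-$p$-SAT}, including dense ones, in time $2^{o(N)}$.

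\end{document}
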